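# Limits of Hypergraph Generation in the Hyperbolic Plane: Logarithmic Arrangements and a Curvature Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hyperbolic Hypergraph Generator draws a point of the hyperbolic plane and includes each node in a hyperlink with a probability that decreases with distance. We determine how well it can fit an arbitrary distribution of nonempty hyperlinks. Its optimal log-loss equals the cost of the best linear order of the nodes, a weighted minimum logarithmic arrangement, up to $O(k\log(\kappa L))$. Here $k$ is the mean hyperlink size, $\kappa k^2$ is the second moment of the size, and $L$ is essentially the logarithm of the inverse frequency of the rarest node. For $m$ observed hyperlinks of comparable size, the error is $O(\log\log m)$ per incidence, while the loss can be of order $\log m$. The lower bound covers all curvatures, embeddings, latent distributions and continuous nonincreasing links. The upper bound is attained at every fixed curvature $-K$ with $K\ge4$, and this threshold is sharp for the logistic link. If $K$ is confined to a compact subinterval of $(0,4)$, some distribution of bounded-size hyperlinks on $n$ nodes forces KL error at least $\log n$, whereas $K\ge4$ gives $O(\log\log n)$. Finally, on the edges of suitable bipartite expanders, every such planar model has KL error at least $\log n-O(\log\log n)$, while three Euclidean dimensions bring the error arbitrarily close to zero.

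## 1 Introduction

A latent space generator describes a hypergraph through positions for its nodes and a distribution of positions for its hyperlinks. Anonymous (2026) proposes to use the hyperbolic plane for this purpose, with a learnable curvature and a popularity parameter for each node. The resulting Hyperbolic Hypergraph Generator is fitted by a two-stage procedure, H2G. Its expressivity is supported by the fact that trees embed in the hyperbolic plane with low distortion, and its consistency is proved when the data come from the model.

These results leave open how well the model can fit a given hypergraph. Metric distortion does not answer this question, because the target is a distribution on sets. Lower bounds must also contend with the freedom of the model: the embeddings and popularity parameters are unbounded, the latent distribution is arbitrary, and the curvature can approach zero or infinity.

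We answer the question up to a remainder that is doubly logarithmic per incidence when hyperlink sizes are comparable. Up to this remainder, the best model orders the nodes on a line and pays the logarithm of a gap for each node of a hyperlink. The reason is planarity. Join each hyperlink to its nodes by geodesics. If two geodesics cross, then one of the two hyperlinks is at least as likely to contain the other's node as its owner is. Frequent crossings would therefore create many spurious incidences. A good model has few crossings at every probability level, and planar separators convert it into a good order.

### 1.1 Related work

**Expressivity of hyperbolic latent spaces.** Sarkar (2011) embeds trees with distortion close to one, which underlies Proposition A.1 of Anonymous (2026). Li et al. (2026) bound the distance error caused by a misspecified curvature under a holomorphic compatibility assumption. Rawal & Vishwanath (2026) separate hyperbolic from Euclidean representations in hierarchical learning, and Bläsius et al. (2026) study the dimension needed for exact ball representations of graphs. These works do not identify the optimal likelihood for a given target.

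For nodes placed at random near the boundary, Krioukov et al. (2010) identify the hyperbolic model with a model on a circle; Kitsak et al. (2017) treat the bipartite case. Our upper bound adapts this correspondence. The value $K=4$ is their critical temperature, at which inclusion probabilities follow the inverse-distance law of Kleinberg (2000). The new direction is the converse, which applies to every configuration.

**Orderings and separators.** Chierichetti et al. (2009) introduced minimum logarithmic arrangement for graph compression, and Dhulipala et al. (2016) gave a bipartite variant. Celińska-Kopczyńska & Kopczyński (2026) compare hyperbolic and order-based compression experimentally. We borrow two ideas: separators give orders with short gaps (Blandford et al., 2003), and drawings with few crossings have small separators (Pach et al., 1996). To our knowledge, no earlier result shows that an order nearly matches every planar latent distance model.

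### 1.2 Contribution and organization of the paper

We prove three results.

1. For every distribution of nonempty hyperlinks, we characterize both the optimal training objective of H2G and the optimal KL error of the generator by an arrangement cost, up to $O(k\log(\kappa L))$.
2. We show that a fixed curvature $-K$ achieves this bound for all targets if and only if $K\ge4$.
3. We give bipartite graphs on which no planar model improves on independent node inclusion by more than $O(\log\log n)$, although a three-dimensional model has vanishing error.

Section 2 defines the models and arrangement costs. Section 3 states the two theorems, Section 4 gives examples, and Section 5 discusses limitations. Appendix A contains all proofs.

## 2 Planar generators and logarithmic arrangements

### 2.1 Models and losses

Write $\mathbb H_2^{-K}$ for the hyperbolic plane of curvature $-K$, with distance $d_K=d_1/\sqrt K$. The *hyperbolic generator* has node embeddings $z_i\in\mathbb H_2^{-K}$, parameters $\alpha_i\in\mathbb R$ and a latent distribution $P_F$. With $\sigma$ the logistic function, it sets

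$$p_i(f)=\sigma\{\alpha_i-d_K(f,z_i)\},\qquad q(e\mid f)=\prod_{i\in e}p_i(f)\prod_{i\notin e}\{1-p_i(f)\},$$

and generates a hyperlink from $P_E(e)=\int q(e\mid f)\,P_F(df)$, $e\subseteq[n]$.

Our lower bound covers a larger class. A *planar model* has latent space $\mathbb R^2$ or $\mathbb H_2^{-K}$, for any $K>0$, and uses $p_i(f)=g_i\{d(f,z_i)\}$. Each node may have its own continuous nonincreasing link $g_i:[0,\infty)\to(0,1)$.

A *target* is a distribution $\mu$ on nonempty subsets of $[n]$ under which every node has positive frequency. For $E\sim\mu$, put

$$\nu_i=\mathbb P(i\in E),\quad \nu_*=\min_i\nu_i,\quad k=\mathbb E|E|,\quad \kappa=\frac{\mathbb E|E|^2}{k^2},\quad L=2+\Big\lceil\log\frac1{\nu_*}\Big\rceil .$$

Logarithms are natural. If $\mu$ is the empirical distribution of $m$ hyperlinks, then $L\le3+\log m$. We study two losses:

$$\mathcal R_{\rm fit}=\mathbb E\inf_f\{-\log q(E\mid f)\},\qquad 
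\mathcal R_{\rm gen}=\mathbb E\{-\log P_E(E)\}=H(\mu)+D_{\rm KL}(\mu\,\|\,P_E),$$

where $H$ denotes entropy. For an empirical target, $m\mathcal R_{\rm fit}$ is the first-stage objective of H2G after optimizing the hyperlink embeddings. Always $\mathcal R_{\rm fit}\le\mathcal R_{\rm gen}$.

For $\star\in\{\mathrm{fit},\mathrm{gen}\}$, let $\mathcal R_\star^{\rm pl}$ be the infimum of the loss over all planar models. Let $\mathcal R_\star^K$ be its infimum over hyperbolic generators of curvature $-K$.

### 2.2 Arranging the nodes on a line

Given an order $\pi$ of the nodes, tile $[0,1]$ in that order by intervals $I_i$ of length $\nu_i/k$. Let $y_i$ be the midpoint of $I_i$, and define

$$\phi_i(x)=\frac{\nu_i}{\nu_i+|x-y_i|},\qquad \phi_e(x)=\prod_{i\in e}\phi_i(x).$$

Thus $-\log\phi_i(x)$ is the logarithmic gap from $x$ to node $i$, measured in units of $\nu_i$. The *arrangement costs* of $\mu$ are

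$$\Lambda_{\rm fit}=\min_\pi\mathbb E\Big\{-\log\max_{x\in[0,1]}\phi_E(x)\Big\},\qquad
\Lambda_{\rm gen}=\min_\pi\mathbb E\Big\{-\log\int_0^1\phi_E(x)\,dx\Big\}.$$

Both lie in $[0,kL]$. The order is the only free parameter in these formulas.

## 3 Optimal loss and the role of curvature

**Theorem 1 (Optimal loss in the plane).** *There is an absolute constant $C$ such that, for every target, every $K\ge4$ and each $\star\in\{\mathrm{fit},\mathrm{gen}\}$,*

$$\Lambda_\star-k(5\log L+\log\kappa+C)\ \le\ \mathcal R_\star^{\rm pl}\ \le\ \mathcal R_\star^K\ \le\ \Lambda_\star+k(2\log L+14).$$

The theorem is informative when $\log(\kappa L)$ is small compared with $L$, that is, when rare nodes are present and hyperlink sizes are not too dispersed. It places no upper bound on hyperlink sizes and allows arbitrary degree heterogeneity.

The generator attaining the upper bound places all hyperlink embeddings on one horocycle. Compared with this generator, the combined gain from learning the curvature, learning the links and using the whole plane is at most $7\log L+\log\kappa+C+14$ per incidence. The lower bound applies to any method of estimating $P_F$, including the bootstrap and diffusion versions of H2G.

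The condition $K\ge4$ cannot be relaxed.

**Theorem 2 (Curvature threshold).** *Let $0<K_0\le K_1<4$. There are an integer $r$ and a constant $C'$ such that, for every sufficiently large multiple $n$ of $r$, some target on $[n]$ has equal node frequencies, hyperlinks of size between $r$ and $2r$, and the following properties.*

*(a) For every $K\in[K_0,K_1]$, $\ \mathcal R^K_{\rm gen}\ge\mathcal R^K_{\rm fit}\ge H(\mu)+\log n$.*

*(b) For every $K\ge4$, $\ \mathcal R^K_{\rm fit}\le\mathcal R^K_{\rm gen}\le H(\mu)+C'\log\log n$.*

A hyperlink of this target consists of one fixed group of nodes together with $r$ uniformly random nodes. A good model must single out the group while giving almost every other node probability about $1/n$. Below the threshold, the plane does not have enough room for both requirements. The coarse curvature grid $\{0.1,0.3,1\}$ used by Anonymous (2026) lies in this range.

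## 4 Examples

**Regular graphs.** For a graph $G$ with $m$ edges, let

$$\ell(G)=\min_\pi\frac1m\sum_{\{a,b\}\in G}\log|\pi(a)-\pi(b)|,$$

where $\pi$ ranges over permutations of $[n]$. This is the minimum logarithmic arrangement cost per edge.

**Corollary 1 (Graphs and expanders).** *Let $G$ be $d$-regular, with $d\ge1$ and $n\ge3$, and let $\mu$ be uniform on its edges. Then*

$$\mathcal R_{\rm fit}^{\rm pl}=\ell(G)+O(\log\log n),\qquad 
\inf_{\text{planar}}D_{\rm KL}(\mu\,\|\,P_E)=\ell(G)-\log d+O(\log\log n),$$

*with absolute constants. If the second largest adjacency eigenvalue is at most $\lambda d$, where $\lambda\in[0,1]$, then $\ell(G)\ge(1-\lambda)\log n-O(\log\log n)$.*

For $j\ge2$, there are bipartite $d$-regular graphs with $d=j^2$, $n=2^jd$ and $\lambda\le2/\sqrt d$, obtained by repeated 2-lifts of $K_{d,d}$ (Marcus et al., 2015). On these graphs every planar model has KL error at least $\log n-O(\log\log n)$. Including each node independently with probability $2/n$ already gives error at most $\log n+2$.

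**A third dimension.** The same targets are easy in three dimensions.

**Proposition 1 (Bipartite graphs in three dimensions).** *If $\mu$ is supported on the edges of a bipartite graph, then $\inf D_{\rm KL}(\mu\,\|\,P_E)=0$ over generators with $p_i(f)=\sigma(\alpha_i-\|f-z_i\|)$ in $\mathbb R^3$. The same holds in three-dimensional hyperbolic space with learnable curvature.*

Hence Theorem 1 is specific to dimension two. For hyperlink distributions, three Euclidean dimensions can outperform two hyperbolic ones by $(1-o(1))\log n$.

**The remainder.** A doubly logarithmic term is needed in the upper bound of Theorem 1, already for pairs.

**Proposition 2 (Order of the remainder).** *If $\mu(\{a,b\})\propto1/|a-b|$ for distinct $a,b\in[n]$, then $L=\Theta(\log n)$ and $\mathcal R^{\rm pl}_{\rm gen}\ge\Lambda_{\rm gen}+\log\log n-O(1)$.*

## 5 Conclusion

Up to the remainder in Theorem 1, fitting a hypergraph in the hyperbolic plane amounts to ordering its nodes. Every fixed $K\ge4$ realizes this optimum for all targets, and no smaller value does.

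The results have limits. They concern optimal log-loss and provide no efficient method for finding the best order. The constants are not optimized and do not give useful numerical bounds at the sizes of the datasets in Anonymous (2026). Theorem 2 is a worst-case statement, so a particular dataset may still prefer a small $K$. A corresponding characterization in dimension three remains open.

## A Proofs of theoretical results

Throughout, $S(f)=\sum_ip_i(f)$ and $o_i(f)=p_i(f)/\{1-p_i(f)\}$. The constants $C_1,C_2,C_3$ are absolute.

### A.1 From a planar model to an order

We use the following separator theorem (Djidjev, 2000; see also Aleksandrov et al., 2007). There is an absolute constant $c_0$ such that every planar graph with nonnegative vertex weights and nonnegative vertex costs $c(x)$ has a vertex set of total cost at most $c_0\{\sum_xc(x)^2\}^{1/2}$ whose removal leaves components with at most $2/3$ of the total weight each.

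Suppose the total weight is at most one, and put $\Sigma=\sum_xc(x)^2$. Apply the theorem recursively to every piece of weight greater than $v$. The pieces that are split and have weight in $(v(3/2)^j,v(3/2)^{j+1}]$ are disjoint, so there are at most $(2/3)^j/v$ of them. By Cauchy–Schwarz, their separators cost at most $c_0\{(2/3)^j\Sigma/v\}^{1/2}$ in total. Summing over $j\ge0$, we obtain components of weight at most $v$ by removing vertices of total cost at most

$$6c_0\sqrt{\Sigma/v}.\tag{1}$$

**Lemma A.1 (Partitioning a random segment).** *Let $T\subset\mathbb R^2$ be finite, with nonnegative weights summing to at most one. Let $\Gamma$ be random, and either empty or a segment joining two distinct points of $T$. Put $\delta=\mathbb P(\Gamma\cap\Gamma'\ne\emptyset)$, where $\Gamma'$ is an independent copy. For every $v>0$, there is a partition of $T$ whose blocks are singletons or have weight at most $v$, such that*

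$$\mathbb P(\Gamma\text{ joins different blocks})\le C_1\sqrt{\delta/v}.$$

*Proof.* Draw independent copies $\Gamma_1,\dots,\Gamma_M$. Let $Y_M$ count the ordered pairs $(j,j')$, including $j=j'$, for which $\Gamma_j\cap\Gamma_{j'}\ne\emptyset$.

Replace each nonempty segment by a path with the same ends and two straight pieces, bent at a generic point near the midpoint. Choose the bends close enough that disjoint segments give disjoint paths. By genericity, a path meets $T$ only at its ends. Outside $T$, two paths meet in at most four crossings, and no three paths meet.

Form a planar graph whose vertices are the points of $T$, the bends and the crossings. New vertices have weight zero. The cost of a vertex is the number of paths through it. The squared costs sum to at most $2Y_M$ over $T$, at most $Y_M$ over bends, and at most $8Y_M$ over crossings.

Apply (1). Make each removed point of $T$ a singleton, and group the others by component. A path joining different blocks contains a removed vertex, so there are at most $6c_0\sqrt{11Y_M/v}$ such paths.

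Divide by $M$ and let $M\to\infty$. Almost surely, the empirical distribution of the segments converges and $Y_M/M^2\to\delta$. Since $T$ has finitely many partitions, one of them occurs infinitely often. It satisfies the claim. ∎

The lemma applies to hyperbolic geodesics, which are straight segments in the Klein model.

**Lemma A.2 (Extracting an order).** *Fix a planar model and a random pair $(F,E)$ such that $E\sim\mu$ and $F$ takes finitely many values. Assume that the $z_i$ are distinct and are not values of $F$. Put*

$$u=\mathbb E\sum_{i\notin E}-\log\{1-p_i(F)\}.$$

*Then $\mathbb ES(F)\le k+u$. Moreover, there are an order of the nodes and a function $X=X(F)\in[0,1]$ such that*

$$W:=\sum_{i\in E}\log\Big(2+\frac{p_i(F)\,|X-y_i|}{\nu_i}\Big)$$

*satisfies $\mathbb EW\le k\{\log(1+u/k)+5\log L+\log\kappa+C_2\}$.*

*Proof.* The first claim follows from $p\le1$ for $i\in E$ and $p\le-\log(1-p)$ for $i\notin E$. Set

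$$N=\lceil\kappa kL\rceil,\qquad R=\frac{(k+u)NL^4}{k^2},\qquad\text{so that}\quad 1\le R\le2\kappa L^5(1+u/k).$$

For $h\in\{0,\dots,L-1\}$, call a member $i\in E$ *$h$-active* if $|E|\le N$ and $p_i(F)\ge e^h\nu_i$.

*Crossings.* Suppose the geodesic segments $[f,z_a]$ and $[f',z_b]$ meet. The triangle inequality through a common point gives

$$d(f',z_a)+d(f,z_b)\le d(f,z_a)+d(f',z_b).$$

Since the links are nonincreasing,

$$p_a(f')\ge p_a(f)\quad\text{or}\quad p_b(f)\ge p_b(f').\tag{2}$$

Choose $j$ uniformly from $[N]$, independently of $(F,E)$. If the $j$th smallest member $a$ of $E$ exists and is $h$-active, let $\Gamma_h=[F,z_a]$. Otherwise let $\Gamma_h$ be empty. Each node $a$ is selected with probability at most $\nu_a/N$. For an independent copy, (2) and Markov's inequality give

$$\mathbb P(\Gamma_h\cap\Gamma_h'\ne\emptyset)\le2\sum_a\frac{\nu_a}{N}\,\mathbb P\{p_a(F')\ge e^h\nu_a\}\le\frac{2(k+u)}{Ne^h}.$$

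*Partitions.* Let $T$ consist of the points $z_i$, with weights $\nu_i/k$, and the values of $F$, with weight zero. Apply Lemma A.1 to $\Gamma_h$ with $v=Re^{-h}$, obtaining a partition $\mathcal P_h$. The expected number of $h$-active members $i$ for which $\mathcal P_h$ separates $z_i$ from $F$ is $N$ times the probability in that lemma. It is therefore at most

$$C_1\sqrt{2(k+u)N/R}=\sqrt2\,C_1k/L^2 .$$

Call $i\in E$ *bad* if this happens for some $h$, or if $|E|>N$. Since $\mathbb E[|E|\mathbf 1_{\{|E|>N\}}]\le\kappa k^2/N\le k/L$, the expected number of bad members is at most $C_3k/L$.

*The order.* Number the blocks of each partition. Sort $T$ lexicographically by block numbers in $\mathcal P_0,\mathcal P_1,\dots$, breaking ties arbitrarily. Tile $[0,1]$ in this order by intervals whose lengths are the weights. This defines the $y_i$. Each value $f$ of $F$ receives a degenerate interval, whose location we call $X(f)$.

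If $f$ and $z_i$ share a block in each of $\mathcal P_0,\dots,\mathcal P_h$, then every point sorted between them lies in their block of $\mathcal P_h$. Hence $|X(f)-y_i|\le Re^{-h}$.

*The cost.* A bad member contributes at most $\log(2+1/\nu_*)\le L$ to $W$. Consider a member $i$ that is not bad. If $p_i(F)<\nu_i$, it contributes at most $\log3$. Otherwise put $h=\lfloor\log\{p_i(F)/\nu_i\}\rfloor\le L-1$. The member is active at all levels $0,\dots,h$, so

$$p_i(F)|X-y_i|/\nu_i\le e^{h+1}Re^{-h}=eR.$$

In both cases its contribution is at most $\log(5R)$. Thus $\mathbb EW\le k\log(5R)+C_3k$. ∎

### A.2 Proof of Theorem 1

The middle inequality holds because hyperbolic generators are planar models.

**Lower bound for the fitting loss.** Fix a planar model and choose a point $f_e$ for each $e$. Put $F=f_E$. The quantity $\mathbb E\{-\log q(E\mid F)\}$ is continuous in the $z_i$, so we may assume that Lemma A.2 applies. We have

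$$\mathbb E\{-\log q(E\mid F)\}=\mathbb E\sum_{i\in E}\log\frac1{p_i(F)}+u.\tag{3}$$

Also $1/\phi_i(X)\le\{2+p_i(F)|X-y_i|/\nu_i\}/p_i(F)$. Therefore

$$\Lambda_{\rm fit}\le\mathbb E\{-\log q(E\mid F)\}-u+\mathbb EW.$$

Use Lemma A.2 and $k\log(1+u/k)\le u$, and take the infimum over the points $f_e$.

**Lower bound for the generative loss.** The vector $P_E$ is an average of the finite-dimensional vectors $q(\cdot\mid f)$. By Carathéodory's theorem we may take $P_F$ finitely supported. By continuity we may again put the $z_i$ in distinct positions outside its support. Give $(F,E)$ the joint distribution

$$\mathbb P(F=f,E=e)=\mu(e)\,\frac{P_F(f)\,q(e\mid f)}{P_E(e)},$$

and apply Lemma A.2. Identity (3) still holds.

Let $G(f,e)=1+\sum_{i\in e}p_i(f)/\nu_i$. Since $\sum_e\mu(e)G(f,e)=1+S(f)$,

$$\mathbb E\left[\frac{G(F,E)}{1+S(F)}\cdot\frac{P_E(E)}{q(E\mid F)}\right]=1.$$

Jensen's inequality, applied to this identity and then to $\log\{1+S(F)\}$, yields

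$$\mathbb E\log G(F,E)\le\mathcal R_{\rm gen}+\mathbb E\log q(E\mid F)+\log(1+k+u).\tag{4}$$

The points $x\in[0,1]$ with $|x-X|\le1/G(F,E)$ form an interval of length at least $1/G(F,E)$. For $i\in E$ we have $1/G(F,E)\le\nu_i/p_i(F)$. On that interval, therefore,

$$\frac1{\phi_i(x)}\le\frac1{p_i(F)}\Big(2+\frac{p_i(F)|X-y_i|}{\nu_i}\Big).$$

It follows that

$$-\log\int_0^1\phi_E(x)\,dx\le\log G(F,E)+\sum_{i\in E}\log\frac1{p_i(F)}+W.$$

Taking expectations and using (3) and (4) gives

$$\Lambda_{\rm gen}\le\mathcal R_{\rm gen}-u+\log(1+k+u)+\mathbb EW.$$

Since $k\ge1$, we have $\log(1+k+u)\le k+k\log(1+u/k)$. The bound follows from Lemma A.2 and $2k\log(1+u/k)-u\le k$.

**Upper bound.** Fix an order attaining $\Lambda_\star$. For $y\in I_i$ and $x\in[0,1]$, we have $\nu_i+|x-y_i|\ge\nu_*/2+|x-y|$. Hence

$$\sum_i\phi_i(x)\le k\int_0^1\frac{dy}{\nu_*/2+|x-y|}\le2k\log(1+1/\nu_*)\le2kL.\tag{5}$$

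Put $\theta=\sqrt K/2\ge1$ and $J=\lceil\log_2(1/\nu_*)\rceil$, so that $J+1\le2L$. For $U$ uniform on $[0,1]$, define

$$\psi(x)=\sum_{j=0}^J2^{-j\theta}\lfloor2^j(x+U)\rfloor,\qquad \Delta(x,y)=|\psi(x)-\psi(y)|^{1/\theta}.$$

The integer $n_j=|\lfloor2^j(x+U)\rfloor-\lfloor2^j(y+U)\rfloor|$ has mean $2^j|x-y|$. Subadditivity of $t^{1/\theta}$ gives $\Delta\le\sum_j2^{-j}n_j$. If $\nu_*\le|x-y|\le1$, the least $j\ge0$ with $2^{-j}\le|x-y|$ satisfies $j\le J$ and $n_j\ge1$. All summands of $\psi$ are nondecreasing, so

$$\mathbb E_U\Delta(x,y)\le2L|x-y|,\qquad \Delta(x,y)\ge|x-y|/2\ \text{ when }\nu_*\le|x-y|\le1.\tag{6}$$

Use the upper half-plane, where $\cosh d_1((a,s),(b,t))=\{(a-b)^2+s^2+t^2\}/(2st)$. Set

$$z_i=(\psi(y_i),\nu_i^\theta),\qquad f(x)=(\psi(x),\nu_*^\theta),\qquad \alpha_i=\tfrac12\log(\nu_i/\nu_*)-\log L.$$

Let $P_F$ be the law of $f(x)$ for uniform $x\in[0,1]$.

Write $D_i=\max\{\nu_i,\Delta(x,y_i)\}$. Since $\cosh t\le e^t\le2\cosh t$ for $t\ge0$,

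$$\frac{D_i^{2\theta}}{2(\nu_*\nu_i)^\theta}\le e^{d_1(f(x),z_i)}\le\frac{3D_i^{2\theta}}{(\nu_*\nu_i)^\theta}.$$

As $d_K=d_1/(2\theta)$, the odds satisfy

$$\frac{\nu_i}{2LD_i}\le o_i(f(x))\le\frac{2\nu_i}{LD_i}.$$

By (6), $D_i\ge(\nu_i+|x-y_i|)/3$. Then (5) gives $\sum_io_i(f(x))\le12k$. By (6) and Jensen's inequality, $\mathbb E_U\log o_i(f(x))\ge\log\{\phi_i(x)/(4L^2)\}$. Since $q(e\mid f)=\prod_{i\in e}o_i\prod_i(1+o_i)^{-1}$, we obtain, for all $e$ and $x$,

$$\mathbb E_U\log\frac{q(e\mid f(x))}{\phi_e(x)}\ge-|e|\log(4L^2)-12k.\tag{7}$$

For the fitting loss, apply (7) at a maximizer of $\phi_e$. For the generative loss, Jensen's inequality with the density proportional to $\phi_e$ gives

$$\log\frac{P_E(e)}{\int\phi_e}\ge\int_0^1\frac{\phi_e(x)}{\int\phi_e}\log\frac{q(e\mid f(x))}{\phi_e(x)}\,dx,$$

and we apply (7) under the integral. In each case the loss, averaged over $U$, is at most $\Lambda_\star+k(2\log L+14)$. Some value of $U$ achieves this bound. ∎

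### A.3 Proof of Theorem 2

Set $\gamma=(1-\sqrt{K_1}/2)/4$ and $\eta=10^{-4}\gamma$.

**Choice of $r$.** In hyperboloid coordinates, $\cosh d_1(f,z)=f_3z_3-f_1z_1-f_2z_2$. Put $\rho_b=\sqrt K\alpha_b$ and $\tau=\sqrt K\,\mathrm{logit}(t)$. Then $p_b(f)\ge t$ holds exactly when

$$\rho_b\ge\tau\quad\text{and}\quad\cosh d_1(f,z_b)\le\cosh\rho_b\cosh\tau-\sinh\rho_b\sinh\tau.$$

These are two affine inequalities in $(z_b,\rho_b,\cosh\rho_b,\sinh\rho_b)\in\mathbb R^6$. So the sets $\{b:p_b(f)\ge t\}$, as $f$ and $t$ vary, have VC dimension bounded by an absolute constant.

By the theorem of Vapnik & Chervonenkis (1971), there is $r\ge2/\eta$, depending only on $\eta$, with the following property for every $n$ and every hyperbolic generator. With probability at least $1-\eta$, a sample of $r$ independent uniform nodes estimates the density of all these sets to within $\eta$. We call such a sample *representative*.

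**The target.** Split $[n]$ into consecutive groups of size $r$. Draw a uniform group $\mathsf G$ and independent uniform nodes $b_1,\dots,b_r$, and let $E=\mathsf G\cup\{b_1,\dots,b_r\}$. Each value of $E$ arises from at most $(2r)^{r+1}$ outcomes, so

$$(r+1)\log n-O_r(1)\le H(\mu)\le(r+1)\log n.$$

Also $\nu_i=k/n$, $r\le k\le2r$ and $L=O(\log n)$.

**Part (b).** Use the natural order. The group $\mathsf G$ occupies an interval of length $r/n$. On it, $\phi_i\ge1/2$ for $i\in\mathsf G$, and $\phi_b\ge1/(2n)$ for every $b$. Hence $\Lambda_{\rm gen}\le(r+1)\log n+O_r(1)$, and Theorem 1 gives (b).

**Part (a).** Since $\eta r\ge2$, it suffices to show $\mathcal R^K_{\rm fit}\ge(1+\eta)r\log n$. Suppose otherwise. Then there are a generator with $K\in[K_0,K_1]$ and a choice $F=f_E$ such that $\xi=-\log q(E\mid F)$ has mean at most $(1+\eta)r\log n$. Below, $n$ is large in terms of $K_0$ and $K_1$ only.

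*Step 1: many nodes have a latent point that is both selective and close to most nodes.* Define $x_b(f)=\log\{1/p_b(f)\}/\log n$. Let $w(f)$ be the fraction of nodes with $x_b(f)>1+\gamma$.

Let $\mathcal A$ be the event that the $b_j$ are distinct, lie outside $\mathsf G$ and are representative, and that $\xi\le\log^2n$. By Markov's inequality, $\mathbb P(\mathcal A)\ge1-2\eta$ for large $n$.

On $\mathcal A$ we have $S(F)\le2r+\xi\le2\log^2n$. The fraction of nodes with $x_b(F)\le1-\eta$ is then at most $S(F)n^{-\eta}\le\eta$. Since the sample is representative,

$$\frac1r\sum_jx_{b_j}(F)\ge(1-\eta)(1-2\eta)+\gamma\{w(F)-\eta\}\ge1-4\eta+\gamma w(F).$$

Let $i$ be a uniform member of $\mathsf G$, so that $i$ is uniform on $[n]$. Adding the contribution of $\mathsf G$ to $\xi$ and taking expectations gives

$$1+\eta\ge(1-2\eta)(1-4\eta)+\gamma\,\mathbb E\big[\mathbf 1_{\mathcal A}\{w(F)+\mathbf 1_{\{x_i(F)>\gamma\}}\}\big].$$

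The last expectation is at most $7\eta/\gamma=7\cdot10^{-4}$. By Markov's inequality, with probability greater than $1/2$ the event $\mathcal A$ holds, $w(F)\le1/120$ and $x_i(F)\le\gamma$.

Thus there is a set $V$ of at least $n/2$ nodes such that each $i\in V$ has a point $f_i$ with

$$p_i(f_i)\ge n^{-\gamma},\qquad S(f_i)\le2\log^2n,\qquad w(f_i)\le1/120.\tag{8}$$

*Step 2: a common normalization.* Represent a point $z$ of the hyperboloid by the positive definite matrix

$$A(z)=\begin{pmatrix}z_3+z_1&z_2\\z_2&z_3-z_1\end{pmatrix}.$$

Then $\operatorname{tr}\{A(f)A(z)^{-1}\}=2\cosh d_1(f,z)$. Put $A_i=A(f_i)$, $B_b=\frac12e^{-\rho_b}A(z_b)^{-1}$ and $M_{ib}=\operatorname{tr}(A_iB_b)$. We have

$$M_{ib}\le o_b(f_i)^{-\sqrt K}\le2M_{ib}.\tag{9}$$

Let $Q=n^{(1+\gamma)\sqrt K}$. By (8), each $i\in V$ satisfies $M_{ii}\le n^{\gamma\sqrt K}$, and $M_{ib}\le Q$ for all but $n/120$ nodes $b$.

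Draw $i_1,\dots,i_{15},i$ independently and uniformly from $V$, and put $\bar A=\sum_jA_{i_j}$. By exchangeability,

$$\mathbb E\operatorname{tr}\{(\bar A+A_i)^{-1}A_i\}=2/16.$$

With probability at least $3/4$ this trace is at most $1/2$, which implies $A_i\preceq\bar A$. Each event $M_{i_ji}>Q$ has probability at most $1/60$. So $\operatorname{tr}(\bar AB_i)\le15Q$ with probability at least $3/4$.

We can therefore fix $\bar A$ so that both properties hold on a set $V'\subseteq V$ of at least $n/4$ nodes. Replace $A_i$ by $\bar A^{-1/2}A_i\bar A^{-1/2}$ and $B_b$ by $\bar A^{1/2}B_b\bar A^{1/2}$. This preserves every $M_{ib}$, and now

$$A_i\preceq I,\qquad\operatorname{tr}B_i\le15Q\qquad(i\in V').$$

*Step 3: packing.* For $i\in V'$, the matrix $\hat A_i=A_i+Q^{-1}I$ has eigenvalues $2\ge\lambda_1\ge\lambda_2\ge Q^{-1}$ and a unit top eigenvector $v$. Divide $V'$ into $O(\sqrt Q\log^2n)$ classes, such that within a class corresponding eigenvalues differ by a factor of at most two and top eigenvectors are at distance at most $Q^{-1/2}$.

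Let $i$ and $j$ be in one class, with primes marking the quantities of $j$. Then $v'v'^\top\preceq2vv^\top+2Q^{-1}I$, so

$$\hat A_j\preceq\lambda_2'I+\lambda_1'v'v'^\top\preceq2\lambda_2I+4\lambda_1vv^\top+4Q^{-1}I\preceq10\hat A_i.$$

Consequently $M_{ji}\le10(M_{ii}+15)\le160\,n^{\gamma\sqrt K}$. By (9),

$$p_i(f_j)\ge\tfrac12\,320^{-1/\sqrt{K_0}}\,n^{-\gamma}.$$

Since $\sqrt Q\le n^{(1+\gamma)(1-4\gamma)}\le n^{1-3\gamma}$, some class has $\Omega(n^{3\gamma}/\log^2n)$ members. For $j$ in that class, $S(f_j)=\Omega(n^{2\gamma}/\log^2n)$, with a constant depending only on $K_0$. This contradicts (8) for large $n$. ∎

### A.4 Proof of Corollary 1

Here $k=2$, $\kappa=1$, $\nu_i=2/n$ and $H(\mu)=\log(nd/2)$. Moreover $\phi_i(x)=(1+n|x-y_i|/2)^{-1}$. Consider an edge $\{a,b\}$ with gap $g=|\pi(a)-\pi(b)|$. Then $\max_x\phi_a\phi_b=(1+g/2)^{-1}$, and

$$\frac{2}{5ng}\le\int_0^1\phi_a\phi_b\le\frac{32\log(1+n/2)}{ng}.$$

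For the left inequality, integrate over $I_a$. For the right one, use $\phi_a\phi_b\le(4/g)(\phi_a+\phi_b)$ and $\int\phi_i\le(4/n)\log(1+n/2)$. Hence $\Lambda_{\rm fit}=\ell(G)+O(1)$ and $\Lambda_{\rm gen}=\ell(G)+\log n+O(\log\log n)$. Theorem 1 gives the first two claims.

For the last claim, the eigenvalue bound implies that a set of $s$ nodes spans at most $(ds/2)(\lambda+s/n)$ edges. Cut any order into consecutive blocks of length $t=\lceil n/\log n\rceil$, with a uniformly random offset and shorter blocks at the ends. At most a fraction $\lambda+t/n$ of the edges lie inside blocks. An edge with gap at most $n/\log^2n$ is cut with probability at most $1/\log n$. Such edges therefore form a fraction at most $\lambda+O(1/\log n)$, and each remaining edge costs at least $\log n-2\log\log n$. ∎

### A.5 Proof of Proposition 1

We use a classical configuration of tangent balls. For nodes $a$ on one side of the graph, take unit balls centered at distinct points $(2\cos\beta_a,2\sin\beta_a,0)$. For nodes $b$ on the other side, take balls of radius $\sqrt{4+t_b^2}-1$ centered at distinct points $(0,0,t_b)$.

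The closed balls of $a$ and $b$ meet in exactly one point $f_{ab}$. It has azimuth $\beta_a$ and height $t_b/\sqrt{4+t_b^2}$, so these points are distinct. Hence $f_{ab}$ belongs to no other ball. Enlarge all radii slightly, so that $f_{ab}$ is interior to the balls of $a$ and $b$ and exterior to all others.

Dilate the configuration by a factor tending to infinity. Let $z_i$ and $\alpha_i$ be the centers and radii, and put latent mass $\mu(\{a,b\})$ at $f_{ab}$. Then $q(\{a,b\}\mid f_{ab})\to1$, and

$$D_{\rm KL}(\mu\,\|\,P_E)\le\mathbb E\{-\log q(E\mid f_E)\}\to0.$$

For the hyperbolic claim, shrink the enlarged balls and the points into the Poincaré ball, where Euclidean balls are hyperbolic balls. Take $z_i$ and $\alpha_i$ to be their centers and radii under $d_K$, and let $K\to0$. ∎

### A.6 Proof of Proposition 2

Write $\mu(\{a,b\})=1/(Z|a-b|)$. Then $Z=\Theta(n\log n)$ and $\nu_i=\Theta(1/n)$ uniformly in $i$. In the natural order, integration over $I_a$ gives $\int\phi_a\phi_b\ge c/(n|a-b|)$ for an absolute constant $c>0$. Thus

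$$\Lambda_{\rm gen}\le\mathbb E\log(n|a-b|)+O(1)=H(\mu)-\log\log n+O(1).$$

Every generator has $\mathcal R_{\rm gen}\ge H(\mu)$, which proves the claim. ∎
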